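# Strong duality for nearly convex optimization problems with algebraically dependent constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional cone-constrained problems that satisfy a Slater-type constraint qualification and whose objective and constraint functions are nearly convex on the same set, with constants $\alpha$ and $\gamma$. Boţ, Kassay and Wanka proved strong Lagrange, Fenchel and Fenchel-Lagrange duality when both the epigraph of the objective and the feasible set have nonempty relative interior. We show that, without these two assumptions, strong Lagrange duality holds for all such problems if and only if $\alpha$ and $\gamma$ are algebraically dependent. For dependent constants the other two duals are exact as well once $\mathbb Q(\alpha,\gamma)$-linear dual variables are admitted, and an additional regularity condition gives strong duality for the classical duals. For arbitrary constants, either one of the two interiority assumptions suffices.

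**Key Words.** Nearly convex function, strong duality, algebraic dependence, sandwich theorem.

## 1. Introduction

In Ref. 1 Boţ, Kassay and Wanka studied the problem $(P)$ of minimizing a function $f$ over $G=\{x\in X: g(x)\le_C 0\}$, together with its Lagrange, Fenchel and Fenchel-Lagrange duals $(D_L)$, $(D_F)$, $(D_{FL})$. The functions $f$ and $g$ are nearly convex on $X$: each satisfies the convexity inequality for one fixed weight, $\alpha$ for $f$ and $\gamma$ for $g$. Their main result (Theorem 3.3 there) states that the four optimal values coincide, with dual attainment when they are finite. It assumes a Slater-type constraint qualification and both of the conditions

$$\text{(I1)}\quad ri(epi(f))\neq\emptyset,\qquad\qquad \text{(I2)}\quad ri(G)\ne\emptyset .$$

Later work on Fenchel and Fenchel-Lagrange duality kept assumptions of this kind (Ref. 2) or passed to sets lying between a convex set and its closure, which always have relative interior points (Refs. 3–5). That theory covers some models not treated here, such as set-valued constraints, but it excludes domains like $\mathbb Q^n$ and everywhere discontinuous functions.

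Lagrange multipliers without interior points are known for convexlike functions, see Frenk and Kassay (Ref. 6) and Páles (Ref. 7). Additive separating functions are provided by the theorem of Rodé (Ref. 8). These results apply when $f$ and $g$ have a common constant. For convex $X$ this is always so, by a theorem of Kuhn (Ref. 9; see also Ref. 10). For nonconvex $X$ there may be no common constant (Example 4.2).

Here we determine what survives of the theorem of Ref. 1 when (I1) and (I2) are dropped. Under the same constraint qualification we prove the following.

- If $\alpha$ and $\gamma$ are algebraically dependent, strong Lagrange duality holds. So does strong Fenchel and Fenchel-Lagrange duality with $\mathbb Q(\alpha,\gamma)$-linear dual variables (Theorem 3.1). This covers every pair in which at least one constant is algebraic.
- If the constants are dependent or $ri(X)\neq\emptyset$, the full conclusion of Ref. 1 holds under a regularity condition (R) (Theorem 3.2). In particular, (I1) alone or (I2) alone suffices for arbitrary constants (Corollary 3.1).
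- For every algebraically independent pair there is a one-dimensional problem in which all three duals have a gap (Theorem 4.1).

Section 2 introduces the problems. Section 3 proves the duality theorems by means of a Jensen inequality that holds for both functions at the same point. Section 4 examines the sharpness of the assumptions.

## 2. The constrained optimization problem and its duals

### 2.1. Problem formulation

For a closed convex cone $C\subseteq\mathbb R^k$ we write $y\le_C z$ if $z-y\in C$. We denote by $C^*$ its dual cone and by $lin(C)$ its linear hull.

**Definition 2.1.** Let $0\le t\le 1$. A set $X\subseteq\mathbb R^n$ is *$t$-convex* if $tx+(1-t)y\in X$ for all $x,y\in X$. A function $\varphi:X\to\mathbb R^k$ is *$t$-convex with respect to $C$* if, in addition,
$$\varphi(tx+(1-t)y)\le_C t\varphi(x)+(1-t)\varphi(y),\qquad \forall x,y\in X.$$
For real functions we take $C=[0,+\infty)$. *Nearly convex* means $t$-convex for some $0<t<1$.

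Let $\alpha,\gamma\in(0,1)$, let $f:X\to\mathbb R$ be $\alpha$-convex, and let $g:X\to\mathbb R^k$ be $\gamma$-convex with respect to $C$. The primal problem is

$$(P)\qquad \inf_{x\in G}f(x),\qquad G=\{x\in X: g(x)\le_C0\},$$

and $v(\cdot)$ denotes the optimal value of a problem. We use the constraint qualification

$$\text{(CQ)}\qquad g(X)\subseteq lin(C)\quad\text{and}\quad g(x_0)\in-ri(C)\ \text{ for some }x_0\in X.$$

It is equivalent to conditions (13) and (14) of Ref. 1, because a translate of $lin(C)$ that contains $g(x_0)$ equals $lin(C)$.

The constants are *algebraically dependent* if $p(\alpha,\gamma)=0$ for some nonzero $p\in\mathbb Z[a,b]$. We shall work under one of two hypotheses, each of which fixes a subfield $K$ of $\mathbb R$:

- **(H1)** $\alpha$ and $\gamma$ are algebraically dependent, and $K=\mathbb Q(\alpha,\gamma)$;
- **(H2)** $ri(X)\neq\emptyset$, and $K=\mathbb Q$.

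### 2.2. The dual problems

For an additive function $A:\mathbb R^n\to\mathbb R$ and $q\in C^*$ put $f^*(A)=\sup_{x\in X}[A(x)-f(x)]$ and

$$d_L(q)=\inf_{x\in X}[f(x)+q^Tg(x)],\qquad d_F(A)=-f^*(A)+\inf_{x\in G}A(x),$$
$$d_{FL}(A,q)=-f^*(A)+\inf_{x\in X}[A(x)+q^Tg(x)].$$

The duals $(D_L)$, $(D_F)$, $(D_{FL})$ of Ref. 1 maximize these three functions over $q\in C^*$ and over the linear functions $A(x)=p^Tx$, $p\in\mathbb R^n$. Letting $A$ run over all $K$-linear functions gives two further problems, $(D_F^K)$ and $(D_{FL}^K)$.

Since $q^Tg\le0$ on $G$, the definitions give the weak duality relations

$$d_{FL}(A,q)\le d_F(A)\le v(P),\qquad d_{FL}(A,q)\le d_L(q)\le v(P).\tag{1}$$

## 3. Strong duality for nearly convex programming problems

### 3.1. Nearly convex sets and functions

Let $\Omega$ be the set of all $t\in[0,1]$ for which $X$ is $t$-convex. It contains $0,1,\alpha,\gamma$, and $ts+(1-t)s'\in\Omega$ whenever $t,s,s'\in\Omega$. Hence it is closed under products, under $t\mapsto1-t$, and under
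$$s\oplus t:=s(1-t)+(1-s)t.$$
Because $1-2(s\oplus t)=(1-2s)(1-2t)$, this operation is commutative and associative.

We recall from Ref. 1, Lemma 3.1, that $cl(X)$ is convex and that

$$(1-\eta)x+\eta y\in ri(X)\qquad\text{for }x\in cl(X),\ y\in ri(X),\ 0<\eta\le1.\tag{2}$$

Throughout, $w$ is the polynomial $a(1-a)$. Let
$$S_\alpha=\{p(\alpha):p\in\mathbb Q[a],\ p>0\text{ on }(0,1)\},$$
a set closed under sums and products. An *$\alpha$-relation at $z\in X$* is an identity

$$\sum_j s_j(x_j-z)=0,\qquad s_j\in S_\alpha,\ x_j\in X.\tag{3}$$

In this subsection $\varphi$ is $\alpha$-convex on $X$ with respect to some closed convex cone, and $\le$ is the corresponding order. Part (a) of the first lemma is essentially known from the study of $t$-convex hulls (Refs. 11, 12).

**Lemma 3.1.**

(a) Let $p_1,\dots,p_m\in\mathbb Z[a]$ be positive on $(0,1)$ with sum $1$, and let $x_j\in X$. Then $z=\sum p_j(\alpha)x_j\in X$ and $\varphi(z)\le\sum p_j(\alpha)\varphi(x_j)$. In particular, $p(\alpha)\in\Omega$ if $p\in\mathbb Z[a]$ and $0<p<1$ on $(0,1)$.

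(b) Relation (3) implies $0\le\sum s_j(\varphi(x_j)-\varphi(z))$.

**Proof.** (a) By Bernstein's theorem (see Ref. 13), a polynomial positive on $(0,1)$ is, for all large $N$, a nonnegative combination of the polynomials $a^i(1-a)^{N-i}$, $0\le i\le N$. These form a $\mathbb Z$-basis of the integer polynomials of degree at most $N$. Thus $p_j=\sum_i n_{ij}a^i(1-a)^{N-i}$ with integers $n_{ij}\ge0$ and $\sum_jn_{ij}=\binom Ni$.

An $N$-fold iterated $\alpha$-combination of $2^N$ points gives the weight $\alpha^i(1-\alpha)^{N-i}$ to exactly $\binom Ni$ of them. Take $n_{ij}$ of these points equal to $x_j$. The combination is then $z$, and both assertions follow.

(b) Write $s_j=p_j(\alpha)$. After multiplying (3) by a positive integer and a power of $w(\alpha)$, we may assume that $p_j\in\mathbb Z[a]$ and $\sum p_j<1$ on $[0,1]$. Apply (a), giving the remaining weight $1-\sum p_j$ to the point $z$. $\square$

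Let $Y_\alpha(z)$ be the set of points that occur as some $x_j$ in an $\alpha$-relation at $z$. It contains $z$ and plays the role of the smallest face of $X$ through $z$. Part (d) below is a local form of Kuhn's theorem.

**Lemma 3.2.** Let $z\in X$.

(a) If $x\in Y_\alpha(z)$, then $Y_\alpha(x)\subseteq Y_\alpha(z)$.

(b) If $x,y\in Y_\alpha(z)$ and $t\in\Omega$, then $tx+(1-t)y\in Y_\alpha(z)$.

(c) If $x,y\in X$ and $t=\alpha\oplus s$ with $s\in\Omega$, then $x,y\in Y_\alpha(tx+(1-t)y)$.

(d) If $z=\sum\lambda_jx_j$ is a convex combination with $x_j\in Y_\alpha(z)$ and $\lambda_j\in\mathbb Q(\alpha)$, then $\varphi(z)\le\sum\lambda_j\varphi(x_j)$.

**Proof.** (a) A relation $\sum s_i'(y_i-x)=0$ can be written as $s'(x-z)=\sum s_i'(y_i-z)$, where $s'=\sum s_i'$. Multiply a relation at $z$ containing $x$ by $s'$ and substitute this expression.

For (b) and (c) we first note the following fact:

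$$x,y\in Y_\alpha(z),\quad x',y'\in X,\quad x'+y'=x+y\quad\Longrightarrow\quad x',y'\in Y_\alpha(z).\tag{4}$$

Indeed, multiply relations containing $x$ and $y$ by elements of $S_\alpha$ so that these two points get the same coefficient. Add the relations and replace $x+y$ by $x'+y'$.

Part (b) follows from (4) with $x'=tx+(1-t)y$ and $y'=(1-t)x+ty$. For (c), put $x'=(1-s)x+sy$ and $y'=sx+(1-s)y$. The point $z=tx+(1-t)y$ equals $\alpha x'+(1-\alpha)y'$, so $x',y'\in Y_\alpha(z)$. Then (4) gives $x,y\in Y_\alpha(z)$.

(d) Omit the zero weights. Up to a common positive factor, $\lambda_j=p_j(\alpha)>0$ with $p_j\in\mathbb Q[a]$. Choose $\alpha$-relations
$$s(x_j-z)+\sum_is_{ji}(x_{ji}-z)=0,$$
scaled so that $s\in S_\alpha$ is the same for all $j$.

Given $\varepsilon>0$, take $q_j\in\mathbb Q[a]$ at distance less than $\varepsilon$ from $\max(-p_j,0)+2\varepsilon$ on $[0,1]$. Then $q_j$ and $p_j+q_j$ are positive on $[0,1]$, and $q_j(\alpha)<3\varepsilon$. Hence
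$$\sum_js\,(p_j+q_j)(\alpha)(x_j-z)+\sum_{j,i}q_j(\alpha)s_{ji}(x_{ji}-z)=0$$
is an $\alpha$-relation. Apply Lemma 3.1 (b) and let $\varepsilon\to0$, using that the cone is closed. $\square$

The definitions and both lemmas apply equally with $\gamma$ in place of $\alpha$.

### 3.2. Weights with prescribed conjugates

We need two facts about integer polynomials. The first belongs to the classical theory of approximation by such polynomials that goes back to Fekete (see Ref. 14). The second is related to the description of $t$-convex hulls through algebraic conjugates (Refs. 11, 12). We prove both in the form required here.

**Lemma 3.3.** Let $Z\subset\mathbb C$ be a nonempty finite set of transcendental numbers, closed under complex conjugation, and let $T:Z\to(0,1)$ satisfy $T(\bar\zeta)=T(\zeta)$. For each $\varepsilon>0$ there is $p\in\mathbb Z[a]$ with $0<p<1$ on $(0,1)$ and $|p-T|<\varepsilon$ on $Z$.

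**Proof.** Put $E=[0,1]\cup Z$ and $m=|Z|$. Let $B\ge1$ bound $|w|$ on $Z$, and fix an integer $D$ with $3^{D/(2m)}>3B$.

There are $3^{LD}$ polynomials of degree less than $D$ with coefficients in $\{0,\dots,3^L-1\}$. Their vectors of values on $Z$ lie in a cube of side $O(3^L)$ in $\mathbb R^{2m}$. By the pigeonhole principle, two of them have a difference $r\neq0$ with $|r|=O(3^{L-LD/(2m)})$ on $Z$. Also $|r|\le D3^L$ on $[0,1]$, where $w\le1/4$. For large $L$ the polynomial $u=w^Lr$ therefore satisfies $|u|<1$ on $E$. By transcendence it has no zero in $Z$.

By Dirichlet's approximation theorem we can replace $u$ by a large even power whose values on $Z$ have modulus less than $1/2$ and argument in $(-\pi/3,\pi/3)$. Then $|1-2u|<1$ at every point of $E$ where $u\ne0$.

The polynomials $y_\nu=\frac12(1-(1-2u)^\nu)$ have integer coefficients, and $uy_\nu^{\,j}\to2^{-j}u$ uniformly on $E$ as $\nu\to\infty$. So the uniform closure $\mathcal B$ of the ring $\mathbb Z[a]$ on $E$ contains $u\,\mathbb R[a]$.

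Call $h:E\to\mathbb C$ symmetric if $h(\bar\zeta)=\overline{h(\zeta)}$. The compact set $E$ has empty interior and connected complement. By Mergelyan's theorem (Ref. 15), every continuous function on $E$ is a uniform limit of polynomials, which can be taken real if the function is symmetric. Hence $\mathcal B$ contains every continuous symmetric function that vanishes near the zeros of $u$.

Choose such a function $h$ with $h=T/w-1$ on $Z$, and with $1+h>0$ and $w(1+h)<1$ on $[0,1]$. On $[0,1]$ one can take the sum of the functions $\chi_\zeta\cdot(T(\zeta)/w-1)$, $\zeta\in Z\cap(0,1)$, where the $\chi_\zeta$ are narrow bump functions of height $1$. If $\tilde h\in\mathbb Z[a]$ is close enough to $h$, then $p=w(1+\tilde h)$ has the required properties. $\square$

**Lemma 3.4.** Let $\alpha$ be algebraic and $c\in w(\alpha)+w(\alpha)^2\mathbb Z[\alpha]$. Suppose that $\sigma(c)\in(0,1)$ for every embedding $\sigma:\mathbb Q(\alpha)\to\mathbb C$ with $\sigma(\alpha)\in(0,1)$. Then $c\in\Omega$.

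**Proof.** Write $c=w(\alpha)r(\alpha)$ with $r\in1+w\mathbb Z[a]$. Let $m\in\mathbb Z[a]$ be a minimal polynomial of $\alpha$, and choose $L\ge1$ so that $h=m^2w^L<1$ on $[0,1]$. Put $r_\nu=1+(r-1)(1-h)^\nu$. Then $c=w(\alpha)r_\nu(\alpha)$.

The inequalities $r>0$ and $wr<1$ hold at the zeros of $h$ in $[0,1]$, hence on a relatively open neighbourhood $U$ of these zeros. On $U$ they also hold for $r_\nu$, which lies between $r$ and $1$. On $[0,1]\setminus U$ we have $r_\nu\to1$ uniformly. Thus $0<wr_\nu<1$ on $(0,1)$ for large $\nu$, and Lemma 3.1 (a) applies. $\square$

Suppose now that (H1) holds. After interchanging $\alpha$ and $\gamma$ if necessary, we are in one of the following cases:

- (A) $\alpha\in\mathbb Q(\gamma)$;
- (B) $\alpha$ is algebraic and $\gamma\notin\mathbb Q(\alpha)$;
- (C) $\alpha$ and $\gamma$ are both transcendental.

In each case $K$ is a finite extension of $\mathbb Q(\gamma)$. Let $\mathcal T$ be the set of embeddings $K\to\mathbb C$ that fix $\gamma$. Each of them is determined by its value at $\alpha$.

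**Definition 3.1.** A sequence $(t_\nu)$ in $\mathbb Z[\alpha,\gamma]$ has *type* $(\lambda,\mu)\in\mathbb R^2$ if both of the following hold:

1. $t_\nu=c_{\nu0}+\sum_{i=1}^mc_{\nu i}e_i$, with finitely many fixed reals $e_i$ and coefficients $c_{\nu i}\in\mathbb Q(\alpha)$ such that $c_{\nu0}\to\lambda$ and $c_{\nu i}\to0$ for $i\ge1$;
2. $\tau(t_\nu)\to\mu$ for all $\tau\in\mathcal T\setminus\{id\}$.

Such a sequence converges to $\lambda$. Types add and multiply componentwise, and multiplication by a fixed element of $\mathbb Z[\alpha,\gamma]$ preserves the type $(0,0)$.

**Lemma 3.5.** In each of the cases (A), (B), (C), and for all $\lambda,\mu\in(0,1)$, the set $\Omega$ contains a sequence of type $(\lambda,\mu)$.

**Proof.** *Case (A).* Here $\mathcal T=\{id\}$. The partial sums of the $2^N$ weights in the proof of Lemma 3.1 lie in $\Omega\cap\mathbb Z[\alpha]$. As $N$ grows they become dense in $[0,1]$, so we can choose $t_\nu\to\lambda$ among them.

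*Case (C).* Apply Lemma 3.3 to $Z=\{\tau(\alpha):\tau\in\mathcal T\}$, with $T(\alpha)=\lambda$, $T=\mu$ elsewhere, and $\varepsilon=1/\nu$. The resulting numbers $t_\nu=p(\alpha)$ lie in $\Omega$ by Lemma 3.1 (a) and have type $(\lambda,\mu)$.

*Case (B).* Put $F=\mathbb Q(\alpha)$ and $I=w(\alpha)^2\mathbb Z[\alpha]$. Let $W$ be the set of embeddings $\sigma:F\to\mathbb C$ with $\sigma(\alpha)\in(0,1)$. Let $W'$ be the set of restrictions $\tau|_F$, $\tau\in\mathcal T$, that are not in $W$. For $c_0,c_1\in F$ define

$$J(c_0,c_1)=\Big(\big(\sigma(c_0),\sigma(c_1)\big)_{\sigma\in W},\ \big((1-\gamma)\sigma(c_0)+\gamma\sigma(c_1)\big)_{\sigma\in W'}\Big).$$

This vector lies in the real space $H$ of vectors whose $W$-coordinates are real and whose $W'$-coordinates $y_\sigma$ satisfy $y_{\bar\sigma}=\overline{y_\sigma}$.

We claim that $J(I\times I)$ is dense in $H$. By Kronecker's theorem (Ref. 16), a subgroup of $H$ is dense if no nonzero linear functional is integer-valued on it. So let $\ell$ be a linear functional that is integer-valued on $J(I\times I)$. Writing $\ell$ as a complex combination of the coordinates, we get
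$$\ell(J(c_0,c_1))=\sum_\sigma\big(a_\sigma\sigma(c_0)+b_\sigma\sigma(c_1)\big),$$
where the sum runs over all embeddings of $F$. Here $a_\sigma=b_\sigma=0$ for $\sigma\notin W\cup W'$, and $\gamma a_\sigma=(1-\gamma)b_\sigma$ for $\sigma\in W'$. Moreover, $\ell=0$ if all these coefficients vanish.

Since $I$ spans $F$ over $\mathbb Q$, the form $\ell\circ J$ takes rational values. It therefore equals $\mathrm{Tr}_{F/\mathbb Q}(\xi_0c_0+\xi_1c_1)$ for some $\xi_0,\xi_1\in F$. By the linear independence of embeddings, $a_\sigma=\sigma(\xi_0)$ and $b_\sigma=\sigma(\xi_1)$. There are three possibilities.

- Some embedding lies outside $W\cup W'$. Then $\xi_0=\xi_1=0$.
- There is $\tau\in\mathcal T$ with $\tau|_F\in W'$. Then $\tau(\gamma\xi_0-(1-\gamma)\xi_1)=0$, that is, $\gamma(\xi_0+\xi_1)=\xi_1$. As $\gamma\notin F$, we get $\xi_0=\xi_1=0$.
- All embeddings lie in $W$. For $0\le j<[F:\mathbb Q]$ and $L\ge2$ the numbers $\mathrm{Tr}(\xi_i\alpha^jw(\alpha)^L)$ are integers, and they tend to $0$ as $L\to\infty$. They thus vanish for large $L$, which gives $\xi_0=\xi_1=0$.

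So $\ell=0$, and the claim is proved.

Consequently there are $c_{\nu0},c_{\nu1}\in w(\alpha)+I$ such that the two coordinates of $J(c_{\nu0},c_{\nu1})$ at $\sigma=id$ tend to $\lambda$ and all other coordinates tend to $\mu$. By Lemma 3.4, $c_{\nu0},c_{\nu1}\in\Omega$ for large $\nu$. Then
$$t_\nu=(1-\gamma)c_{\nu0}+\gamma c_{\nu1}=c_{\nu0}+(c_{\nu1}-c_{\nu0})\gamma$$
lies in $\Omega$ and has type $(\lambda,\mu)$. $\square$

### 3.3. A joint Jensen inequality

The next proposition replaces the missing common constant. The point $\sum\lambda_ju_j$ in it need not belong to $X$.

**Proposition 3.1.** Assume (H1) or (H2). Let $\varphi$ be $\alpha$-convex and $\psi$ be $\gamma$-convex on $X$, with respect to closed convex cones $C_1$ and $C_2$. Let $u_1,\dots,u_M\in X$, and let $\lambda,\mu\in K^M$ be probability vectors with $\sum\lambda_ju_j=\sum\mu_ju_j$. For every $\varepsilon>0$ there are $z\in X$ and vectors $e,e'$ of norm less than $\varepsilon$ such that

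$$\varphi(z)\le_{C_1}\sum_j\lambda_j\varphi(u_j)+e,\qquad \psi(z)\le_{C_2}\sum_j\mu_j\psi(u_j)+e'.$$

**Proof.** Under (H2) fix $z_0\in ri(X)$ and a small rational $\eta>0$. By (2), $z=(1-\eta)\sum\lambda_ju_j+\eta z_0$ lies in $ri(X)$. For any $x\in X$ and small rational $s>0$ we then have $z-s(x-z)\in X$, so $Y_\alpha(z)=Y_\gamma(z)=X$. Lemma 3.2 (d), applied to the two representations of $z$, gives the assertion.

Assume (H1). The statement is symmetric in the two constants, so we may suppose that (A), (B) or (C) holds. Mixing both $\lambda$ and $\mu$ with the same small rational proportion of the uniform vector, we may also suppose that all their entries are positive.

*Step 1: construction of the points.* For $j<M$, Lemma 3.5 gives sequences $s_{\nu j}\in\Omega$ of type
$$\Big(\frac{\lambda_j}{\lambda_j+\dots+\lambda_M},\ \frac{\mu_j}{\mu_j+\dots+\mu_M}\Big).$$
Put $s_{\nu M}=1$ and $t_{\nu j}=s_{\nu j}\prod_{i<j}(1-s_{\nu i})$. Then $(t_{\nu j})_\nu$ has type $(\lambda_j,\mu_j)$. The point $y_\nu=\sum_jt_{\nu j}u_j$ lies in $X$, being an iterated combination with weights in $\Omega$.

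Starting from $u_1$, combine successively with $u_2,\dots,u_M$, always with the weight $\alpha\oplus\gamma$, and call the result $z_0$. By Lemma 3.2 (a) and (c), all $u_j$ belong to $Y_\alpha(z_0)\cap Y_\gamma(z_0)$.

Take $s_\nu\in\Omega$ of type $(\frac12,\frac12)$ and put $\theta_\nu=\alpha\oplus\gamma\oplus s_\nu$. Since $1-2\theta_\nu=(1-2\alpha)(1-2\gamma)(1-2s_\nu)$, this sequence also has type $(\frac12,\frac12)$. Fix an integer $r\ge1$, and put $\eta=2^{-r}$ and
$$z_\nu=\theta_\nu^rz_0+(1-\theta_\nu^r)y_\nu,\qquad\nu\ge1.$$
The point $z_\nu$ arises from $z_0$ by $r$ applications of the map $x\mapsto\theta_\nu x+(1-\theta_\nu)y_\nu$. Hence Lemma 3.2 (a) and (c) give

$$Y_\alpha(z_0)\subseteq Y_\alpha(z_\nu),\qquad Y_\gamma(z_0)\subseteq Y_\gamma(z_\nu).\tag{5}$$

With $d_j=u_j-z_0$ we have $z_\nu-z_0=\sum_jb_{\nu j}d_j$, where $b_{\nu j}=(1-\theta_\nu^r)t_{\nu j}$ has type $((1-\eta)\lambda_j,(1-\eta)\mu_j)$.

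*Step 2: convergence over both fields.* Let $(\delta,\rho)$ be either $(\alpha,\lambda)$ or $(\gamma,\mu)$, and let $F=\mathbb Q(\delta)$. We show that the vectors $z_\nu-z_0$ lie in a finite-dimensional $F$-subspace of $\mathbb R^n$, and that

$$\ell(z_\nu-z_0)\to(1-\eta)\sum_j\rho_j\ell(d_j)\qquad\text{for every $F$-linear }\ell:\mathbb R^n\to\mathbb R.\tag{6}$$

For $\delta=\alpha$ both statements follow from part 1 of Definition 3.1.

Let $\delta=\gamma$. The first statement holds because $K$ is finite over $F$. The elements of $\mathcal T$ form a complex basis of the $F$-linear maps $K\to\mathbb C$. So for each $d\in\mathbb R^n$ there are unique numbers $\ell_\tau(d)$ with
$$\ell(td)=\sum_{\tau\in\mathcal T}\tau(t)\ell_\tau(d),\qquad\forall t\in K.$$
Taking $t=1$ gives $\ell=\sum_\tau\ell_\tau$, and uniqueness shows that $\ell_{id}$ is $K$-linear. Now
$$\ell(z_\nu-z_0)\to(1-\eta)\Big[\sum_j\lambda_j\ell_{id}(d_j)+\sum_{\tau\ne id}\sum_j\mu_j\ell_\tau(d_j)\Big].$$
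Since $\sum\lambda_jd_j=\sum\mu_jd_j$ and $\ell_{id}$ is $K$-linear, we may replace $\lambda_j$ by $\mu_j$ in the first sum. This gives (6).

*Step 3: the estimates.* Let $V$ be the $F$-span of $Y_\delta(z_0)-z_0$. By Lemma 3.2 (b) it contains all the vectors $\alpha^i\gamma^{i'}d_j$, $i,i'\ge0$, and hence all $z_\nu-z_0$.

Choose rational probability vectors $\rho_\nu\to\rho$. The differences $z_\nu-z_0-(1-\eta)\sum_j\rho_{\nu j}d_j$ lie in a finite-dimensional subspace of $V$. So there are finitely many fixed $v_i\in Y_\delta(z_0)$, with the $v_i-z_0$ independent over $F$, such that

$$z_\nu-z_0=(1-\eta)\sum_j\rho_{\nu j}d_j+\sum_ic_{\nu i}(v_i-z_0),\qquad c_{\nu i}\in F.\tag{7}$$

Applying (6) to $F$-linear extensions of the coordinate functionals gives $c_{\nu i}\to0$.

By the definition of $Y_\delta(z_0)$, each vector $-(v_i-z_0)$ is a fixed nonnegative $F$-combination of vectors $v-z_0$ with $v\in Y_\delta(z_0)$. After enlarging the finite list of the $v_i$, we may therefore assume in (7) that $c_{\nu i}\ge0$ and $c_{\nu i}\to0$. For large $\nu$,
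$$z_\nu=(1-\eta)\sum_j\rho_{\nu j}u_j+\sum_ic_{\nu i}v_i+\Big(\eta-\sum_ic_{\nu i}\Big)z_0$$
is then a convex combination with weights in $F$. By (5) all its points lie in $Y_\delta(z_\nu)$. Lemma 3.2 (d), used for both choices of $\delta$, yields

$$\varphi(z_\nu)\le_{C_1}(1-\eta)\sum_j\lambda_j\varphi(u_j)+\eta\varphi(z_0)+o(1),$$
$$\psi(z_\nu)\le_{C_2}(1-\eta)\sum_j\mu_j\psi(u_j)+\eta\psi(z_0)+o(1).$$

The point $z_0$ does not depend on $r$. It remains to choose first $r$ and then $\nu$ large. $\square$

### 3.4. Strong duality for $(D_L)$, $(D_F^K)$ and $(D_{FL}^K)$

We use the following sandwich theorem.

**Lemma 3.6** (Kaufman, Ref. 17; Kranz, Ref. 18). Let $\Sigma$ be a commutative semigroup. Let $\pi_-:\Sigma\to\mathbb R$ be superadditive and $\pi_+:\Sigma\to\mathbb R$ be subadditive, with $\pi_-\le\pi_+$. Then there is an additive $\Lambda:\Sigma\to\mathbb R$ with $\pi_-\le\Lambda\le\pi_+$.

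**Theorem 3.1.** Let $f$ be $\alpha$-convex on $X$, and let $g$ be $\gamma$-convex on $X$ with respect to $C$. Assume (CQ) and one of (H1), (H2). Then
$$v(P)=v(D_L)=v(D_F^K)=v(D_{FL}^K).$$
If $v(P)>-\infty$, these three dual problems have optimal solutions.

**Proof.** By (1) we may suppose that $v:=v(P)$ is finite, and it suffices to find $A$ and $q$ with $d_{FL}(A,q)\ge v$.

*The multiplier $q$.* Put $L=lin(C)$ and
$$\mathcal M=\{(r,y)\in\mathbb R\times L:\ f(x)\le r\text{ and }g(x)\le_Cy\text{ for some }x\in X\}.$$
By Proposition 3.1 with $\lambda=\mu=(\frac12,\frac12)$, the midpoint of two points of $\mathcal M$ lies in $cl(\mathcal M)$. (The error $e'$ belongs to $L$ because $g(X)\subseteq L$.) Hence $cl(\mathcal M)$ is convex.

The convex set $(-\infty,v)\times(-ri(C))$ is nonempty and open in $\mathbb R\times L$. It misses $\mathcal M$, and thus also $cl(\mathcal M)$. Separation gives a nonzero pair $(q_0,q)\in\mathbb R\times L$ with $q_0\ge0$, $q\in C^*$ and
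$$q_0f(x)+q^Tg(x)\ge q_0v,\qquad\forall x\in X.$$
If $q_0=0$, then $q\ne0$ and $q^Tg(x_0)<0$, which is impossible. We may thus take $q_0=1$. This means that $h:=v-q^Tg$ satisfies $h\le f$ on $X$.

*The function $A$.* Let $\Sigma\subset\mathbb R^{n+1}$ consist of the nonempty finite sums $s=\sum\kappa_j(x_j,1)$ with $x_j\in X$ and $0<\kappa_j\in K$. Define
$$\pi_+(s)=\inf\sum\kappa_jf(x_j),\qquad\pi_-(s)=\sup\sum\kappa_jh(x_j),$$
where both extrema are taken over all representations of $s$.

Two representations of $s$ have the same total weight. After division by this weight they give vectors $\lambda,\mu$ as in Proposition 3.1. Applying the proposition to $f$ and $q^Tg$, we find for each $\varepsilon>0$ a point $z\in X$ with
$$\sum\mu_jh(u_j)-\varepsilon\le h(z)\le f(z)\le\sum\lambda_jf(u_j)+\varepsilon.$$
Hence $\pi_-\le\pi_+$, and both functions are finite. Clearly $\pi_-$ is superadditive, $\pi_+$ is subadditive, and both are homogeneous for positive scalars in $K$. Let $\Lambda$ be given by Lemma 3.6.

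For $\kappa\in K$ and rational $r$ with $0<r<\kappa$, the number
$$\Lambda(\kappa s)-r\Lambda(s)=\Lambda((\kappa-r)s)$$
lies between $(\kappa-r)\pi_-(s)$ and $(\kappa-r)\pi_+(s)$. Letting $r\uparrow\kappa$ gives $\Lambda(\kappa s)=\kappa\Lambda(s)$. So $\Lambda$ extends to a $K$-linear function on $\Sigma-\Sigma$, and then on $\mathbb R^{n+1}$.

With $A(x)=\Lambda(x,0)$ and $c=\Lambda(0,1)$ we obtain
$$v-q^Tg(x)\le A(x)+c\le f(x),\qquad\forall x\in X.$$
Therefore $d_{FL}(A,q)\ge c+(v-c)=v$. $\square$

### 3.5. Strong duality for the classical dual problems

To pass from $K$-linear to linear dual variables we use the following condition:

**(R)** Every $K$-linear function $A$ that is bounded below on $G$ and satisfies $f^*(A)<+\infty$ agrees on $X$ with a function of the form $p^Tx+b$.

**Theorem 3.2.** Suppose that the assumptions of Theorem 3.1 and condition (R) hold. Then
$$v(P)=v(D_L)=v(D_F)=v(D_{FL}).$$
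If $v(P)>-\infty$, all three dual problems have optimal solutions.

**Proof.** We may suppose that $v(P)$ is finite. Let $(A,q)$ solve $(D_{FL}^K)$. By (1), $d_F(A)=v(P)>-\infty$, so (R) gives $A(x)=p^Tx+b$ on $X$. The constant $b$ cancels in $d_{FL}$. Thus $(p,q)$ has the value $v(P)$ in $(D_{FL})$, and (1) gives the remaining assertions. $\square$

**Corollary 3.1.** Let $f$ be $\alpha$-convex on $X$, let $g$ be $\gamma$-convex on $X$ with respect to $C$, and assume (CQ). The conclusion of Theorem 3.2 holds in each of the following cases:

(a) $ri(epi(f))\neq\emptyset$;

(b) $ri(G)\ne\emptyset$;

(c) $\alpha$ and $\gamma$ are algebraically dependent and $X\subseteq\mathbb Q(\alpha,\gamma)^n$.

**Proof.** In case (c), (H1) holds, and every $K$-linear function has the form $p^Tx$ on $K^n$. So (R) holds as well.

In case (a), $aff(epi(f))=aff(X)\times\mathbb R$. Hence $f$ is bounded above on a nonempty set $U\subseteq X$ that is open in $aff(X)$.

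In case (b), let $x\in X$. Since $g(x)\in lin(C)$ and $g(x_0)\in-ri(C)$, for large $j$ we have

$$g(\gamma^jx+(1-\gamma^j)x_0)\le_C\gamma^jg(x)+(1-\gamma^j)g(x_0)\in-C.\tag{8}$$

Thus $aff(G)=aff(X)$, and $U=ri(G)$ is open in $aff(X)$.

In both cases (H2) holds, and any $A$ as in (R) is bounded on one side on $U$. An additive function on a finite-dimensional real space that is bounded on one side on a nonempty open set is linear (Ref. 19). Applying this to the subspace parallel to $aff(X)$ gives (R). $\square$

**Remark 3.1.** Theorem 3.3 of Ref. 1 assumes (a) and (b) together. That paper does not formally exclude $f(x)=-\infty$, but this case is trivial under (a) or (b). Every point of $ri(X)$ can be written as $\alpha^jx+(1-\alpha^j)y$ with $y\in X$, so $f=-\infty$ on $ri(X)$. By (2) and (8), $ri(X)$ meets $G$. All four values are then $-\infty$.

## 4. Sharpness of the assumptions

### 4.1. Algebraically independent constants

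**Theorem 4.1.** Let $\alpha,\gamma\in(0,1)$ be algebraically independent. There are a set $X\subseteq[0,1]\cap\mathbb Q(\alpha,\gamma)$, an $\alpha$-convex function $f:X\to\mathbb R$ and a $\gamma$-convex function $g:X\to\mathbb R$ such that (CQ) holds with $C=[0,+\infty)$ and
$$v(P)=0,\qquad v(D_L)=v(D_F)=v(D_{FL})=-\tfrac12 .$$

**Proof.** Let $\mathcal P=\{p\in\mathbb Z[a,b]:0\le p\le1\text{ on }[0,1]^2\}$ and $X=\{p(\alpha,\gamma):p\in\mathcal P\}$. This set is both $\alpha$-convex and $\gamma$-convex. By independence, each $x\in X$ determines its polynomial $p$. Write
$$p=\sum_dc_d(a)b^d=\sum_de_d(b)a^d,\qquad A_d(x)=c_d(\alpha),\qquad B_d(x)=e_d(\gamma).$$
Each $A_d$ preserves $\alpha$-combinations, and each $B_d$ preserves $\gamma$-combinations.

Only finitely many $p\in\mathcal P$ have degree at most $d$ in each variable, since they form a bounded subset of a lattice. Choose $M_d>0$ such that, for the corresponding points $x$, every nonzero number among $M_d|A_d(x)|$ and $M_d|B_d(x)|$ is at least $2$. Put
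$$\varphi=\sum_{d\ge1}M_d|A_d|,\qquad\psi=\sum_{d\ge1}M_d|B_d|.$$
These sums are finite at each point, $\varphi$ is $\alpha$-convex, and $\psi$ is $\gamma$-convex. Both vanish at $0$ and $1$.

For any other $x\in X$ the polynomial $p$ is nonconstant. Let $d\ge1$ be the larger of its two partial degrees. Then $c_d\ne0$ or $e_d\neq0$. Since $\alpha$ and $\gamma$ are transcendental, we obtain

$$\max(\varphi(x),\psi(x))\ge2.\tag{9}$$

Define $f(x)=\varphi(x)-x$ and $g(x)=\psi(x)+x-\frac12$. Then $g(0)=-\frac12$, so (CQ) holds. The point $1$ is infeasible. By (9), every feasible $x\ne0$ has $\varphi(x)\ge2$, and so $f(x)\ge1$. Hence $v(P)=f(0)=0$.

Averaging the values of $f+qg$ at $0$ and $1$ gives $d_L(q)\le-\frac12$ for all $q\ge0$.

The function $\psi$ vanishes at the points given by polynomials in $b$ alone. These points are dense in $[0,1]$, so $\frac12\in cl(G)$. For $A(x)=px$ it follows that
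$$d_F(A)\le\tfrac12\big(f(0)+f(1)-p\big)+\tfrac p2=-\tfrac12 .$$

Finally, $A(x)=-x$ and $q=1$ give $d_{FL}(A,q)=-\frac12$. The assertion now follows from (1). $\square$

This problem satisfies (R) for $K=\mathbb Q(\alpha,\gamma)$, because $X\subseteq K$. Together with Theorems 3.1 and 3.2 we obtain a characterization.

**Corollary 4.1.** For $\alpha,\gamma\in(0,1)$ the following are equivalent:

(a) $\alpha$ and $\gamma$ are algebraically dependent;

(b) $v(P)=v(D_L)$ for every problem with $\alpha$-convex $f$ and $\gamma$-convex $g$ that satisfies (CQ);

(c) $v(P)=v(D_L)=v(D_F)=v(D_{FL})$ for every such problem that also satisfies (R) with $K=\mathbb Q(\alpha,\gamma)$.

### 4.2. The condition (R)

When $X$ is an additive group, for instance $X=\mathbb R^n$, condition (R) is exactly what is needed for strong duality to persist under translations of the objective. For $u\in X$ let $(P_u)$ be the problem obtained by replacing $f$ with $f(\cdot+u)$.

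**Theorem 4.2.** Suppose that the assumptions of Theorem 3.1 hold and that $X$ is an additive subgroup of $\mathbb R^n$. Then (R) holds if and only if $(P_u)$ and its Fenchel dual have the same value for every $u\in X$. If (R) fails, the gap is unbounded for $u$ in every neighbourhood of $0$ in $X$.

**Proof.** The conjugate of $f(\cdot+u)$ at $A$ is $f^*(A)-A(u)$. So (R) passes from $(P)$ to $(P_u)$, and Theorem 3.2 gives one implication.

Conversely, let $A$ violate (R). The set $cl(X)$ is a convex subgroup and hence a subspace. If $A$ were bounded above near $0$ in $X$, it would be uniformly continuous on $X$ by additivity, and would extend to a linear function on $cl(X)$. So there are $u_\nu\in X$ with $u_\nu\to0$ and $A(u_\nu)\to+\infty$. By (1),
$$v(P_{u_\nu})\ge A(u_\nu)+d_F(A)\to+\infty.$$

Choose a simplex with vertices $y_i\in X$ that contains $x_0$ in its interior relative to $cl(X)$. For large $\nu$ it also contains $x_0+u_\nu$. The Fenchel dual objective of $(P_{u_\nu})$ at any $p\in\mathbb R^n$ is then at most
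$$\inf_{x\in X}[f(x)-p^Tx]+p^T(x_0+u_\nu)\le\max_if(y_i).$$
So the dual values stay bounded above. $\square$

**Example 4.1.** Let $X=\mathbb R$ and $\alpha=\gamma=\frac12$. Using a Hamel basis, choose additive functions $A_1,A_2$ such that $\{(x,A_1(x),A_2(x)):x\in\mathbb R\}$ is dense in $\mathbb R^3$. For
$$f(x)=|A_1(x)|-x,\qquad g(x)=|A_2(x)|+x-1,$$
(CQ) holds, while both (I1) and (I2) fail.

Nevertheless (R) holds. If $A$ is additive and $f^*(A)<+\infty$, then scaling by integers gives $|A(x)+x|\le|A_1(x)|$. Thus $A(x)+x$ is an additive Lipschitz function of $A_1(x)$, so $A(x)=\beta A_1(x)-x$ for some $\beta\in\mathbb R$. By density, this function is bounded below on $G$ only if $\beta=0$. Hence Theorem 3.2 applies.

In contrast, (R) fails for $f=A_1$ and $g=-A_1$. There $v(P)=v(D_L)=0$, but $v(D_F)=v(D_{FL})=-\infty$.

### 4.3. Two constants and three constants

**Example 4.2.** Let $X=\mathbb Z[\sqrt2,\sqrt3]$. For $x=m_0+m_1\sqrt2+m_2\sqrt3+m_3\sqrt6$ with integers $m_i$, put
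$$\pi_1(x)=m_0+m_1\sqrt2,\qquad\pi_2(x)=m_0+m_2\sqrt3,\qquad\pi_3(x)=m_0+m_3\sqrt6.$$
These maps are linear over $\mathbb Z[\sqrt2]$, $\mathbb Z[\sqrt3]$ and $\mathbb Z[\sqrt6]$, respectively. Hence
$$f(x)=|\pi_1(x)-x|-x,\qquad g(x)=|\pi_2(x)-x|+x-\tfrac12$$
are nearly convex with constants $\alpha=\sqrt2-1$ and $\gamma=2-\sqrt3$.

They have no common constant $t\in(0,1)$. Indeed, the two convexity inequalities at the points $1$ and $0$ would give $t\in X$ and $\pi_1(t)=t=\pi_2(t)$, so that $t\in\mathbb Z$. The set $X$ is countable, and (I1), (I2) fail. Yet by Corollary 3.1 (c) all four values coincide. They equal $-\frac12$, since $d_L(q)\le-\frac12=d_L(1)$ for all $q\ge0$.

Now add the constraint $|\pi_3(x)-x|-\frac18\le0$, which is nearly convex with constant $\sqrt6-2$. The point $0$ is still strictly feasible. Averaging the Lagrangian at $0$ and $1$ gives $v(D_L)\le-\frac12$.

Suppose that some feasible $x$ has $f(x)<-\frac14$. Then $\frac14<x\le\frac12$ and $|\pi_1(x)-x|+|\pi_2(x)-x|<\frac14$. It follows that
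$$\tfrac12<2|m_0-x|=\Big|\sum_{i=1}^3(\pi_i(x)-x)\Big|<\tfrac38,$$
a contradiction. Thus $v(P)\ge-\frac14$. So Theorem 3.1 does not extend to constraints whose components have different constants, even when all the constants are quadratic irrationals.

## 5. Conclusions

We have examined the two interiority assumptions in the strong duality theorem of Ref. 1, keeping its constraint qualification. For arbitrary constants, either assumption can be omitted. For the Lagrange dual, both can be omitted for all problems with given constants exactly when these constants are algebraically dependent.

For dependent constants the Fenchel and Fenchel-Lagrange duals are exact with $\mathbb Q(\alpha,\gamma)$-linear dual variables. The classical duals are exact under (R), and on additive groups (R) is also necessary for exactness under all translations of the objective.

Example 4.2 shows that pairwise algebraic dependence is no longer sufficient when three constants occur. It remains open which finite families of constants guarantee strong Lagrange duality under Slater's condition alone.
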